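# A Short Proof of the Fairness and Backlog Bounds for Stochastic Control of Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the utility and backlog bounds of Neely, Modiano, and Li for networks with i.i.d. channels and non-negative, non-decreasing, concave utilities. Both of their performance theorems are obtained with the original constants. The first treats infinitely backlogged sources. The second treats bounded i.i.d. arrivals with rates inside or outside the capacity region; it assumes continuous utilities or an empty initial state, a proviso that we show cannot be dropped. The proof adds one inequality for the network to one inequality for the sources. It uses only the definition of the capacity region, and needs no optimal randomized scheduler and no stability argument for virtual queues.**

***Index Terms*—Backpressure, cut bounds, flow control, queueing analysis, stochastic optimization.**

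## I. Introduction

An overloaded network must decide which data to accept and how to deliver it, usually without knowing its own traffic or channel statistics. Neely, Modiano, and Li [1] showed that current backlogs and channel states suffice for these decisions. Their algorithms, CLC1 and CLC2, come within $O(1/V)$ of the optimal utility with average backlog $O(V)$, where $V$ is a control parameter.

Specifically, let $\Lambda$ be the set of rate vectors that the network can support, let $\lambda$ be the vector of arrival rates, and let $g(r)$ be the total utility of a throughput vector $r$. The benchmark is

$$g^*=\sup\{g(r):\ r\in\Lambda,\ r\le\lambda\},\tag{1}$$

where the constraint $r\le\lambda$ is absent if the sources are infinitely backlogged. In this paper we give a simpler proof of the guarantees for both cases [1, Theorems 2 and 3].

Previous proofs compare the algorithm with a stationary randomized policy. The proof in [1] obtains that policy from a capacity theorem, which it adapts from earlier work without proof. It then shrinks $\Lambda$ by $\epsilon$ and quotes a continuity lemma to let $\epsilon\to0$. The details for CLC2 are left to [2].

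The shortest later treatment we know is Neely's drift-plus-penalty analysis [3]–[5], which avoids shrinking $\Lambda$. It shows that the time averages of any policy can be reproduced by a stationary randomized one [4, Lemma 2 and Theorem 6], compares the algorithm with these policies, and passes to a limit [5, Sec. II]. Concave functions of time averages require a further step, in which the problem is transformed using auxiliary variables and the virtual queues are shown to be mean rate stable [3, Ch. 5]. Huang and Neely [6] bound the drift by a dual function, but control that function through Carathéodory's theorem and strong duality. The sample path analysis of [7] needs no randomized policy, but its error term grows with the lookahead of the benchmark.

The contribution of this paper is a proof in which two of these stages disappear.

1. *No comparison scheduler is constructed.* We attach fixed weights to the queues of an arbitrary stable policy and apply conservation of data. The resulting inequality is all that is needed about $\Lambda$, and even convexity of $\Lambda$ is not used.
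2. *The virtual queues are never shown to be stable.* The final term of their telescoping sum pays for the gap between auxiliary and admitted rates. The flow controller can therefore be analyzed without reference to the network, with no joint Lyapunov function or transformed problem.

The ingredients have precedents. Backpressure and its quadratic drift analysis are due to Tassiulas and Ephremides [8]. The algorithms, the use of Jensen's inequality, and the comparison with a fraction of the arrivals come from [1], [2]. Our Lemma 1 is a stochastic form of the easy half of the multicommodity flow criterion of Iri [9] and Onaga and Kakusho [10], and similar inequalities describe stability regions in [11], [12]. Combining weak duality with a separate bound on the price updates is familiar in online allocation [13], [14]. The final quadratic term is also retained in [5, Sec. III], where it is used with a Lagrange multiplier to bound the virtual queues. No result of these papers is assumed below.

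Section II illustrates the idea on a downlink. Section III gives the model and the theorem for infinite demand, which is proved in Section IV. Section V treats arbitrary input rates.

## II. A Downlink Example

Take the two-user downlink of [1, Sec. II]. The channels are independently ON with probabilities $p_1$ and $p_2$, and in each slot one packet may be sent over one ON channel.

Give weight $u_i$ to each packet in queue $i$, where $u_1\ge u_2\ge0$. Under any policy, the expected weight removed in a slot is at most

$$H(u)=p_1u_1+(1-p_1)p_2u_2 .$$

A stable system cannot receive weight faster than this, so every supportable rate vector $y$ satisfies $u\cdot y\le H(u)$. The case $u_2\ge u_1$ is symmetric.

Since this holds for all weights, it holds when $u$ is the current backlog vector of our algorithm. For these weights, serving the longest ON queue removes exactly $H(u)$ on average. Thus, measured in the direction of its own backlog, the algorithm serves at least as fast as every supportable rate. The same argument works in any network.

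## III. Network Model and Control

We use the model of [1]. There are $N$ nodes, and link $l$ leads from node $tran(l)$ to node $rec(l)$. Data destined for node $c$ is called commodity $c$ and may use only the links in a set $\mathcal L_c$. Let $\mathcal D$ be the set of pairs $(n,c)$, $n\ne c$, for which node $n$ keeps a queue of commodity $c$.

Backlogs, throughputs, and weights are vectors indexed by $\mathcal D$, with entries outside $\mathcal D$ taken to be zero. Inequalities and maxima of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. For a process $X$, write

$$\langle X\rangle_t=\frac1t\sum_{\tau=0}^{t-1}\mathbb E\{X(\tau)\}.$$

The channel states $S(t)$ take finitely many values and are i.i.d., with $S(t)$ independent of the history before slot $t$. In state $s$, the link rate vector $b$ is chosen from a compact set $\Gamma_s$ of non-negative vectors. An *action* $\mu$ divides such a vector among the commodities:

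$$\mu_l^{(c)}\ge0,\qquad \sum_c\mu_l^{(c)}\le b_l,\qquad \mu_l^{(c)}=0\ \text{ if } l\notin\mathcal L_c .$$

Let $\mathrm{out}(\mu)$ and $\mathrm{in}(\mu)$ be the vectors of total rates out of and into each queue, and put $d(\mu)=\mathrm{out}(\mu)-\mathrm{in}(\mu)$. Let $\mu^{out}_{max,n}$ and $\mu^{in}_{max,n}$ be the largest possible total link rates out of and into node $n$.

Let $U(t)$ be the backlog vector and $R(t)$ the vector of newly admitted data. The amounts $f(t)$ actually transmitted are at most the offered rates $\mu(t)$, so $f(t)$ is also an action. Every policy conserves data:

$$U(t+1)=U(t)+R(t)-d(f(t)).\tag{2}$$

The algorithms below use the offered rates as far as their data allows, so they also satisfy

$$U(t+1)\le\max[U(t)-\mathrm{out}(\mu(t)),0]+\mathrm{in}(\mu(t))+R(t).\tag{3}$$

They may start from any backlog with $\mathbb E\|U(0)\|^2<\infty$.

### A. The Capacity Region

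A policy is *stable* if $\limsup_t\langle\mathbf 1\cdot U\rangle_t<\infty$. The *capacity region* $\Lambda$ is the closure of the set of admitted rates $\lim_t\langle R\rangle_t$ of stable policies, including policies that know the future. As in [1], let $\mu_{sym}$ be the largest number with $\mu_{sym}\mathbf 1\in\Lambda$, and assume $\mu_{sym}>0$.

For weights $u\ge0$, define

$$W_l(u)=\max\Big[\max_{c:\,l\in\mathcal L_c}\big(u^{(c)}_{tran(l)}-u^{(c)}_{rec(l)}\big),\,0\Big],\qquad M(u,s)=\max_{b\in\Gamma_s}\sum_lW_l(u)\,b_l .$$

Collecting terms link by link shows that every action in state $s$ satisfies

$$u\cdot d(\mu)=\sum_{l,c}\mu_l^{(c)}\big(u^{(c)}_{tran(l)}-u^{(c)}_{rec(l)}\big)\le M(u,s).\tag{4}$$

### B. Control Under Infinite Demand

The utility is $g(r)=\sum_{n,c}g_n^{(c)}(r_n^{(c)})$, where each $g_n^{(c)}$ is non-negative, non-decreasing, and concave on $[0,\infty)$. Fix $V>0$ and positive constants $R_n^{max}\ge\mu^{out}_{max,n}$. Admissions are restricted to

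$$\mathcal R=\Big\{x\ge0:\ \sum_cx_n^{(c)}\le R_n^{max}\text{ for all }n\Big\}.$$

Here the active sources never run out of data. In both algorithms of this paper, the indicated maxima are understood to be attained, and ties are broken arbitrarily.

*Algorithm CLC1 [1]:*

- *Flow Control:* Choose
$$R(t)\in\arg\max_{x\in\mathcal R}\ \big[Vg(x)-2U(t)\cdot x\big].\tag{5}$$
This separates into one problem for each node.
- *Resource Allocation:* Choose $b(t)\in\Gamma_{S(t)}$ to maximize $\sum_lW_l(U(t))\,b_l$.
- *Routing:* If $W_l(U(t))>0$, offer all of $b_l(t)$ to a commodity attaining $W_l(U(t))$. Otherwise leave link $l$ idle.

The last two rules give equality in (4) for $u=U(t)$.

### C. Algorithm Performance

Define $\bar r(t)=\langle R\rangle_t$, $G_{max}=\sup_{x\in\mathcal R}g(x)$, and

$$B=\frac1N\sum_{n=1}^N\Big[\big(R_n^{max}+\mu^{in}_{max,n}\big)^2+\big(\mu^{out}_{max,n}\big)^2\Big].\tag{6}$$

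**Theorem 1** ([1, Theorem 2]). *In the above model with infinitely backlogged sources, for every $V>0$, CLC1 is stable and satisfies*

$$\limsup_{t\to\infty}\ \langle\mathbf 1\cdot U\rangle_t\le\frac{NB+VG_{max}}{2\mu_{sym}},\tag{7}$$

$$\liminf_{t\to\infty}\ g(\bar r(t))\ge g^*-\frac{NB}{V}.\tag{8}$$

**Corollary 1** ([1, Corollary 1]). *Suppose the resource allocation rule is replaced by one that satisfies, for all $t$,*

$$\mathbb E\Big\{\sum_lW_l(U(t))\,b_l(t)\Big\}\ge\theta\,\mathbb E\{M(U(t),S(t))\}-C,\tag{9}$$

*where $0<\theta\le1$ and $C\ge0$. Then (7) and (8) hold with $NB$, $\mu_{sym}$, and $\Lambda$ replaced by $NB+2C$, $\theta\mu_{sym}$, and $\theta\Lambda$.*

## IV. Performance Analysis

We apply a linear function to the backlog of a competing policy, and a quadratic function to the backlog of the algorithm.

### A. A Weighted Cut Bound

Let $H(u)=\mathbb E\{M(u,S(0))\}$.

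**Lemma 1.** *If $y\in\Lambda$, then $u\cdot y\le H(u)$ for all $u\ge0$. In particular, $\Lambda\subseteq\mathcal R$.*

*Proof:* Fix $u$. The inequality is preserved under limits in $y$, so we may assume that $y$ is the rate of a stable policy, with backlogs $U'$ and admissions $R'$. By (2) and (4), on every sample path,

$$u\cdot R'(\tau)\le M(u,S(\tau))+u\cdot U'(\tau+1)-u\cdot U'(\tau).$$

Averaging gives $u\cdot\langle R'\rangle_t\le H(u)+\mathbb E\{u\cdot U'(t)\}/t$. By stability, $\mathbb E\{u\cdot U'(t)\}$ is bounded along some sequence $t\to\infty$. Hence $u\cdot y\le H(u)$.

Taking $u$ to be the indicator of the queues at node $n$ gives $\sum_cy_n^{(c)}\le\mu^{out}_{max,n}\le R_n^{max}$. □

### B. Quadratic Drift

**Lemma 2.** *Let $Q,\alpha,\beta$ be non-negative vector processes with $\mathbb E\|Q(0)\|^2<\infty$. Suppose that for all $\tau$,*

$$Q(\tau+1)\le\max[Q(\tau)-\beta(\tau),0]+\alpha(\tau),\qquad \|\alpha(\tau)\|^2+\|\beta(\tau)\|^2\le K .$$

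*Then*

$$2\langle Q\cdot(\beta-\alpha)\rangle_t\le K+\frac{\mathbb E\|Q(0)\|^2-\mathbb E\|Q(t)\|^2}{t}.$$

*Proof:* For non-negative scalars, $(\max[q-\beta,0]+\alpha)^2\le(q-\beta)^2+\alpha^2+2q\alpha$. Summing over entries gives

$$\|Q(\tau+1)\|^2\le\|Q(\tau)\|^2+K-2Q(\tau)\cdot(\beta(\tau)-\alpha(\tau)).$$

Take expectations and average over $\tau<t$. □

### C. Derivation of Theorem 1

*The network.* Let $y\in\Lambda$. Equality in (4), independence of $S(\tau)$ and $U(\tau)$, and Lemma 1 give, in turn,

$$\mathbb E\{U(\tau)\cdot d(\mu(\tau))\}=\mathbb E\{M(U(\tau),S(\tau))\}=\mathbb E\{H(U(\tau))\}\ge\mathbb E\{U(\tau)\cdot y\}.\tag{10}$$

Apply Lemma 2 to (3), with $\beta=\mathrm{out}(\mu)$ and $\alpha=\mathrm{in}(\mu)+R$. At node $n$, the entries of $\beta$ sum to at most $\mu^{out}_{max,n}$ and those of $\alpha$ to at most $R_n^{max}+\mu^{in}_{max,n}$, so we may take $K=NB$. Together with (10), this gives

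$$2\langle U\cdot(y-R)\rangle_t\le NB+\mathbb E\|U(0)\|^2/t.\tag{11}$$

The only property of the flow controller used so far is $R(\tau)\in\mathcal R$.

*The sources.* Let $x\in\mathcal R$. By (5), $2U(\tau)\cdot(R(\tau)-x)\le V[g(R(\tau))-g(x)]$. Averaging and using Jensen's inequality,

$$2\langle U\cdot(R-x)\rangle_t\le V[g(\bar r(t))-g(x)].\tag{12}$$

*Their sum.* Adding (11) and (12), we have for all $y\in\Lambda$ and $x\in\mathcal R$,

$$2\langle U\rangle_t\cdot(y-x)\le NB+V[g(\bar r(t))-g(x)]+\mathbb E\|U(0)\|^2/t.\tag{13}$$

Take $x=0$ and $y=\mu_{sym}\mathbf 1$. Since $\bar r(t)\in\mathcal R$ and $g(0)\ge0$, the bracket is at most $G_{max}$, and (7) follows.

Next take $x=y$, which is allowed because $\Lambda\subseteq\mathcal R$. The left side vanishes, so $\liminf_tg(\bar r(t))\ge g(y)-NB/V$ for every $y\in\Lambda$. This is (8). □

*Proof of Corollary 1:* By (9), the left side of (10) is at least $\mathbb E\{U(\tau)\cdot\theta y\}-C$. Thus (13) holds for all $y\in\theta\Lambda$, with $NB+2C$ in place of $NB$. Since $\theta\Lambda\subseteq\mathcal R$, we may take $(x,y)=(0,\theta\mu_{sym}\mathbf 1)$ and then $x=y$. □

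## V. Control With Arbitrary Input Rates

Now let $A(t)\in\mathcal R$ be the vector of new arrivals, with mean $\lambda$ inside or outside $\Lambda$. The pairs $(S(t),A(t))$ are i.i.d., each independent of the history before its slot. Data that is not admitted is stored in a reservoir of arbitrary size, possibly zero, and any overflow is dropped. Let $L(t)$ be the vector of reservoir contents, and let $\rho$ be the vector with entries $\rho_n^{(c)}=R_n^{max}$.

*Algorithm CLC2 [1]:* Fix $0<\eta\le1$ and set $Z(0)=V\rho/2$. Routing and resource allocation are as in CLC1. In each slot, choose and update

$$R(t)\in\arg\max\big\{(\eta Z(t)-U(t))\cdot x:\ x\in\mathcal R,\ x\le L(t)+A(t)\big\},\tag{14}$$

$$a(t)\in\arg\max\big\{Vg(x)-2\eta Z(t)\cdot x:\ 0\le x\le\rho\big\},\tag{15}$$

$$Z(t+1)=\max[Z(t)-(\rho-a(t)),0]+\rho-R(t).\tag{16}$$

In [1] these rules are written in terms of $\gamma(t)=\rho-a(t)$.

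### A. Algorithm Performance

Put $B'=2\eta N\sum_n(R_n^{max})^2$.

**Theorem 2** ([1, Theorem 3]). *In the above model, suppose that either the utilities are continuous or $U(0)=L(0)=0$. For every $V>0$ and every reservoir size, CLC2 is stable and satisfies*

$$\limsup_{t\to\infty}\ \langle\mathbf 1\cdot U\rangle_t\le\frac{NB+B'+VG_{max}}{2\mu_{sym}},\qquad \liminf_{t\to\infty}\ g(\bar r(t))\ge g^*-\frac{NB+B'}{V}.$$

The proviso in the first sentence is not stated in [1]. It matters only for a utility with a jump at zero, and Section V-C shows that the theorem is false without it.

### B. Derivation of Theorem 2

Inequality (11) still holds, so we need only a replacement for (12).

**Lemma 3.** *If the utilities are continuous and $0\le x\le\lambda$, then as $t\to\infty$,*

$$2\langle U\cdot(R-x)\rangle_t\le V[g(\bar r(t))-g(x)]+B'+o(1).\tag{17}$$

*Proof:* Multiply each entry of $A(\tau)$ by $x_n^{(c)}/\lambda_n^{(c)}$, with $0/0=0$. The resulting vector is feasible in (14), has mean $x$, and is independent of $(U(\tau),Z(\tau))$. Hence $\langle(\eta Z-U)\cdot(R-x)\rangle_t\ge0$, which we write as

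$$2\langle U\cdot(R-x)\rangle_t\le2\eta\langle Z\cdot(a-x)\rangle_t+2\eta\langle Z\cdot(R-a)\rangle_t.\tag{18}$$

Put $z=\mathbb E\{Z(t)\}/t$. By (16), $Z(\tau+1)\ge Z(\tau)+a(\tau)-R(\tau)$, so $\langle a\rangle_t\le\bar r(t)+z$. Each utility is non-decreasing and has non-increasing increments, so

$$g(\langle a\rangle_t)\le g(\bar r(t))+g(z)-g(0).$$

Since $x\le\lambda\le\rho$, rule (15) and Jensen's inequality now bound the first term of (18):

$$2\eta\langle Z\cdot(a-x)\rangle_t\le V[g(\bar r(t))-g(x)]+V[g(z)-g(0)].$$

For the second term, apply Lemma 2 to (16) with $K=2\|\rho\|^2\le B'/\eta$, and use $\mathbb E\|Z(t)\|^2\ge t^2\|z\|^2$:

$$2\eta\langle Z\cdot(R-a)\rangle_t\le B'+\eta\|Z(0)\|^2/t-\eta t\|z\|^2.$$

It remains to bound $e(t)=V[g(z)-g(0)]-\eta t\|z\|^2$. By (16), $z\le Z(0)+\rho$, so the first term of $e(t)$ is bounded. Thus $e(t)$ can be positive only when $\|z\|=O(t^{-1/2})$, and then its first term is $o(1)$ by continuity. □

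For continuous utilities, add (11) and (17) to get

$$2\langle U\rangle_t\cdot(y-x)\le NB+B'+V[g(\bar r(t))-g(x)]+o(1)$$

for all $y\in\Lambda$ and $0\le x\le\lambda$. As before, $(x,y)=(0,\mu_{sym}\mathbf 1)$ gives the backlog bound. Taking $x=y$ to be any feasible point of (1) gives the utility bound. □

### C. Utilities With a Jump at Zero

A concave utility on $[0,\infty)$ can be discontinuous only at zero. Let $\tilde g$ be obtained by replacing each $g_n^{(c)}(0)$ with its right limit. This leaves the supremum in (15) unchanged, and $\tilde g\ge g$. A run of CLC2 for $g$ is therefore also a run for $\tilde g$, and (17) holds for $\tilde g$.

If $\bar r(t)$ is positive in every entry where $x$ is positive, then

$$\tilde g(\bar r(t))-\tilde g(x)\le g(\bar r(t))-g(x),$$

so (17) holds for $g$ as well. When $U(0)=L(0)=0$, all coefficients in (14) are positive at time zero. Hence $R(0)=A(0)$ and $\bar r(t)\ge\lambda/t\ge x/t$, which gives the required positivity. This completes the proof of Theorem 2. □

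To see that the proviso is needed, take the line $1\to2\to3$ with fixed link rates $1$ and $2$ and no reservoirs. In every slot, one unit of data for node $3$ arrives at each of nodes $1$ and $2$. Let $R_1^{max}=10$, $R_2^{max}=2$, $V=2$, $\eta=1/4$, and $U(0)=(2,1)$. Let $g_1=0$. Let $g_2(0)=0$ and $g_2(r)=J+r-r^2/4$ on $(0,2]$, constant thereafter, where $J>0$. By induction,

$$U(t)=(2,1),\quad R(t)=(1,0),\quad Z_1(t)\ge9,\quad Z_2(t)=4-2^{1-t},\quad a_2(t)=2^{-t}.$$

The achieved utility is zero, whereas $g^*\ge g_2(1)>J$. Since $B$ and $B'$ do not depend on $J$, the utility bound fails for large $J$.

## VI. Conclusion

Both performance theorems of [1] follow by adding a network inequality to a source inequality and evaluating the sum at two pairs of points. The network inequality comes from conservation of data and is the same for both algorithms. The source inequality does not involve the topology or the capacity region. Any other causal flow controller that admits within $\mathcal R$ and satisfies (12) or (17) therefore inherits the corresponding bounds.
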